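# A short proof of the regret bound for predicting against the best biased coin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund bounded the log-loss regret of the Bayes algorithm with Jeffreys' prior on every binary sequence. Away from the extreme empirical distributions, his bound attains the asymptotically optimal constant $\frac12\ln\frac\pi2$. We give a short elementary proof of a slightly stronger bound. We reorder the sequence so that it alternates for as long as possible. On the alternating part the regret is known exactly, and each later bit adds at most $\ln\frac{2t}{2t-1}$, where $t$ is its position. The total is a piece of Wallis' product. The proof uses neither the Gamma function nor Stirling's formula, and extreme sequences need no separate treatment. The same ingredients determine the min-max regret up to $O(1/\sqrt T)$.

## 1 Introduction

This paper gives a new proof of the main theorem of Freund [3]. We begin by recalling the problem, the theorem, and the arguments that have been used for bounds of this kind.

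Bits $x_1,x_2,\ldots$ are revealed in order. Before trial $t$, an algorithm announces a probability $p_t$ for the event $x_t=1$. It then pays the *log loss* $\ell(p_t,x_t)$, where $\ell(p,1)=-\ln p$ and $\ell(p,0)=-\ln(1-p)$. Its *regret* on $x_1,\ldots,x_T$ is

$$\sum_{t=1}^T\ell(p_t,x_t)-\min_{p\in[0,1]}\sum_{t=1}^T\ell(p,x_t).$$

We write $\hat\theta$ for the fraction of ones in the sequence, and

$$m=T\min(\hat\theta,1-\hat\theta)$$

for the number of occurrences of the rarer bit.

For the log loss, Freund's exponential weights algorithm is the Bayes algorithm with Jeffreys' prior, denoted BJ. His main result [3, Theorem 3] is that on every sequence of length $T\ge1$ the regret $R$ of BJ satisfies

$$R\le\frac12\ln(T+1)+\frac12\ln\frac\pi2+\frac1{4m+2}+\frac1{360(T+1)^3}, \tag{1}$$

and consequently

$$R\le\frac12\ln(T+1)+1. \tag{2}$$

In [3] the term $\frac1{4m+2}$ is written as $\frac12-\frac1{2+m^{-1}}$, with value $\frac12$ at $m=0$. The point of (1) is that it holds for every sequence and that its constant tends to the optimal value $\frac12\ln\frac\pi2\approx0.226$ as $m$ grows.

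The earlier analyses of BJ known to us are of two kinds.

- **Stirling's formula.** Freund evaluates a Beta integral in terms of three values of the Gamma function. He replaces each by Stirling's series with explicit error terms, and then estimates what remains after cancellation. Xie and Barron [7] also use Stirling's formula with remainder, and obtain two-sided bounds of the same type for any finite alphabet. These arguments reach the optimal constant.

- **Monotonicity and convexity.** Willems, Shtarkov and Tjalkens [6] show by elementary calculus that $R-\frac12\ln T$ does not increase when a bit is appended. Induction from a single bit gives $R\le\frac12\ln T+\ln2$. It is also classical that constant sequences have the largest regret; see [2, Appendix I], and [1, Theorem 1] for a proof by convexity. These arguments lead to the constants $\ln2\approx0.693$ and, asymptotically, $\frac12\ln\pi\approx0.572$. They give (2), but not (1).

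We show that an argument of the second kind proves all of (1). The idea of appending one bit at a time comes from [6]. Our one-step inequality, Lemma 1, is the integer form of the convexity used in [1], and we prove it directly with the midpoint rule. The step that we have not found in earlier work is to *start the induction from an alternating prefix of length $2m$*. The regret on that prefix is exactly a sum of the same terms that bound the later steps. Wallis' product then supplies both the optimal constant and the dependence on $m$.

Section 2 describes the algorithm, and Section 3 proves the bound. Section 4 compares the proof with the earlier ones and the bound with the min-max regret. Section 5 concludes. The appendices contain the standard proof of Wallis' inequality and the min-max calculation. We do not treat the other loss functions considered in [3].

## 2 The algorithm

BJ predicts with the posterior mean of $p$ under the prior density $1/(\pi\sqrt{p(1-p)})$. After $a$ ones and $b$ zeros, the posterior density is proportional to $p^{a-1/2}(1-p)^{b-1/2}$. The derivative

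$$\frac{d}{dp}\Big[p^{a+1/2}(1-p)^{b+1/2}\Big]=\Big(a+\tfrac12-(a+b+1)p\Big)\,p^{a-1/2}(1-p)^{b-1/2}$$

integrates to zero over $[0,1]$. Hence the prediction at trial $t=a+b+1$ is

$$p_t=\frac{a+1/2}{t},\qquad 1-p_t=\frac{b+1/2}{t}, \tag{3}$$

which is the rule of Krichevsky and Trofimov [4]. Multiplying these probabilities, we see that BJ gives any sequence with $a$ ones and $b$ zeros the probability

$$Q(a,b)=\frac{\prod_{i=1}^a(i-\frac12)\,\prod_{j=1}^b(j-\frac12)}{(a+b)!}. \tag{4}$$

The best coin for such a sequence has bias $a/(a+b)$. With $0\ln0=0$, its total loss is

$$L^*(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b .$$

The regret of BJ is therefore $R(a,b)=-\ln Q(a,b)-L^*(a,b)$. It does not depend on the order of the bits, and it is symmetric in $a$ and $b$.

## 3 Log-loss

**Theorem 1** *On every sequence of length $T\ge1$ whose rarer bit occurs $m\ge0$ times, the regret of BJ satisfies*

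$$R\le\frac12\ln\Big(T+\frac12\Big)+\frac12\ln\frac\pi2+\frac12\ln\Big(1+\frac1{4m+1}\Big). \tag{5}$$

The last term is at most $\frac1{8m+2}$, so (5) implies (1) term by term. The last two terms together are at most $\frac12\ln\pi<1$, which gives (2).

The proof uses two lemmas. The first bounds the cost of one trial.

**Lemma 1** *Whatever the bits are, trial $t$ increases the regret of BJ by at most $\ln\frac{2t}{2t-1}$.*

**Proof:** By symmetry, suppose that $x_t=1$ and that it follows $a$ ones and $b$ zeros. By (3), the loss of BJ increases by $\ln\frac{t}{a+1/2}$.

For $s>0$ we have $\frac{\partial}{\partial s}L^*(s,b)=\ln\frac{s+b}{s}$. This function of $s$ is convex, since its second derivative is $s^{-2}-(s+b)^{-2}\ge0$. The average of a convex function over an interval is at least its value at the midpoint, so

$$L^*(a+1,b)-L^*(a,b)=\int_a^{a+1}\ln\frac{s+b}{s}\,ds\ \ge\ \ln\frac{t-1/2}{a+1/2}.$$

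This includes $a=0$, because $L^*$ is continuous there. Subtracting the two increments leaves at most $\ln\frac{t}{t-1/2}$. ■

The second lemma is classical. Define

$$W_n=\prod_{j=1}^n\frac{2j}{2j-1},\qquad w_n=\prod_{j=1}^n\frac{(2j)^2}{(2j-1)(2j+1)}=\frac{W_n^2}{2n+1},$$

with $W_0=w_0=1$.

**Lemma 2 (Wallis)** *The sequence $w_n$ is increasing and is bounded above by $\pi/2$.*

Its short proof is included in Appendix A.

**Proof of Theorem 1:** By reordering and symmetry, we may assume that the sequence consists of $m$ copies of the pair $10$, followed by $T-2m$ ones.

By (3), BJ gives the $j$th pair the probability

$$\frac12\cdot\frac{j-1/2}{2j}=\frac14\cdot\frac{2j-1}{2j}.$$

The best coin for the first $2m$ bits is the fair coin, which gives each pair the probability $\frac14$. Thus

$$R(m,m)=\ln W_m. \tag{6}$$

Applying Lemma 1 to trials $2m+1,\ldots,T$ gives $e^R\le W_mW_T/W_{2m}$. By Lemma 2, $w_m\le w_{2m}$ and $w_T\le\pi/2$. Therefore

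$$e^{2R}\le\frac{(2m+1)(2T+1)}{4m+1}\cdot\frac{w_m}{w_{2m}}\cdot w_T\le\Big(T+\frac12\Big)\cdot\frac{4m+2}{4m+1}\cdot\frac\pi2 ,$$

which is (5). ■

## 4 Comparison to other proofs and to the min-max regret

The proofs in [3] and [7] start from Stirling's formula with an explicit remainder, at both integer and half-integer arguments. The usual elementary derivation of that formula estimates successive increments from both sides, sums the errors to infinity, and identifies the constant by Wallis' product. Three such expansions must then be combined to bound the regret. The proof above replaces all of this by one midpoint inequality, one finite product, and the upper half of Wallis' inequality. Compared with the induction of [6], which yields only a bound of the form (2), it adds just the identity (6) and Lemma 2.

Freund also shows that the constant $\frac12\ln\frac\pi2$ cannot be improved [3, Lemma 1], a result he attributes to Shtarkov [5]. That proof is a second Stirling calculation, followed by a Riemann sum split into three ranges. Here the lower bound comes from the same two facts as the upper bound, Lemma 1 and (6). For the upper bound we cut the sequence down to a balanced one, and for the lower bound we extend it to a balanced one.

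Let $V_T$ be the min-max regret, that is, the smallest worst-case regret of any algorithm on sequences of length $T$.

**Theorem 2** *Let $T\ge1$. The regret of BJ on every sequence of length $T$ is at least $\frac12\ln T+\frac12\ln\frac\pi2$. Moreover,*

$$\frac12\ln T+\frac12\ln\frac\pi2\ \le\ V_T\ \le\ \frac12\ln\Big(T+\frac12\Big)+\frac12\ln\frac\pi2+\frac2{\sqrt T}. \tag{7}$$

Appendix B contains the proof. The pointwise lower bound was obtained from Stirling's formula in [7].

Inequality (7) gives $V_T=\frac12\ln(T+1)+\frac12\ln\frac\pi2+O(1/\sqrt T)$. Together, the two theorems also show that on every sequence

$$0\ \le\ R-\frac12\ln T-\frac12\ln\frac\pi2\ \le\ \frac1{4T}+\frac1{8m+2}.$$

Suppose that $\hat\theta\in[\epsilon/T^\alpha,\,1-\epsilon/T^\alpha]$ for fixed $\epsilon>0$ and $0<\alpha<1$. Then $m\ge\epsilon T^{1-\alpha}$, so the right side tends to zero uniformly over such sequences. This proves the asymptotic form of Freund's result [3, Equation (10)], with equality.

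## 5 Conclusions and open problems

The regret of BJ is known exactly on balanced sequences, and each appended bit adds no more to it than the same trial would on a constant sequence. Together with Wallis' inequality, these two facts give Freund's bound with a smaller remainder, and they show that its constant is optimal.

The proof depends on the freedom to reorder the bits. We leave open whether an equally short argument gives the optimal constant for Markov models, where only reorderings that preserve the transition counts are available.

## References

[1] M. Bondaschi and M. Gastpar. Alpha-NML universal predictors. arXiv:2202.12737, 2022.

[2] S. Boucheron, A. Garivier, and E. Gassiat. Coding on countably infinite alphabets. arXiv:0801.2456, 2008.

[3] Y. Freund. Predicting a binary sequence almost as well as the optimal biased coin. Version of April 3, 1996, whose numbering we follow. Journal version in *Information and Computation*, 182:73–94, 2003.

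[4] R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27:199–207, 1981.

[5] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:175–186, 1987.

[6] F. M. J. Willems, Yu. M. Shtarkov, and Tj. J. Tjalkens. The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, 41:653–664, 1995.

[7] Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Transactions on Information Theory*, 46:431–445, 2000.

## A Proof of Lemma 2

This is the textbook argument. Every factor of $w_n$ exceeds 1, so $w_n$ is increasing.

Let $I_k=\int_0^{\pi/2}\sin^k\phi\,d\phi$. Then $I_0=\pi/2$ and $I_1=1$, and integration by parts gives $kI_k=(k-1)I_{k-2}$ for $k\ge2$. Hence

$$I_{2n}=\frac{\pi}{2W_n},\qquad I_{2n+1}=\frac{W_n}{2n+1}.$$

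Since $0\le\sin\phi\le1$, we have $I_{2n+1}\le I_{2n}$, which says that $w_n\le\pi/2$. ■

## B Proof of Theorem 2

We need the other half of Wallis' inequality. In the notation of Appendix A, for $n\ge1$ we have $I_{2n}\le I_{2n-1}=W_n/(2n)$, that is,

$$W_n^2\ge\pi n. \tag{8}$$

*The lower bound for BJ.* Let $M=T-m\ge1$. Append copies of the rarer bit until both bits occur $M$ times. By (6) and Lemma 1,

$$W_M\le e^R\,\frac{W_{2M}}{W_T}.$$

Since $\big(\frac{2t}{2t-1}\big)^2\le\frac{t}{t-1}$ for $t\ge2$, we have

$$\Big(\frac{W_{2M}}{W_M}\Big)^2\le\prod_{t=M+1}^{2M}\frac t{t-1}=2 .$$

Hence $e^{2R}\ge W_T^2/2\ge\pi T/2$.

*The min-max regret.* We first recall Shtarkov's argument [5]. Prediction algorithms for $T$ trials correspond to probability distributions on $\{0,1\}^T$, and the total loss on a sequence is minus the logarithm of its probability. Let $Z_T$ be the sum of $e^{-L^*}$ over all sequences. The distribution $e^{-L^*}/Z_T$ has regret $\ln Z_T$ on every sequence. No distribution can be larger than it on every sequence, so $V_T=\ln Z_T$.

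Now $e^{-L^*}=Qe^R$, so $Z_T$ is the average of $e^R$ under the distribution $Q$ of BJ. The lower bound in (7) therefore follows from the lower bound on $R$. For the upper bound, Theorem 1 and the inequality $\sqrt{1+y}\le1+y/2$ give

$$Z_T\le\sqrt{\frac\pi2\Big(T+\frac12\Big)}\ \Big(1+E_Q\frac1{8m+2}\Big). \tag{9}$$

By (4), the sequences with $a$ ones and $b=T-a$ zeros have total probability $\binom Ta Q(a,b)=1/(W_aW_b)$. Each value of $m$ arises from at most two values of $a$, and $W_{T-m}\ge\sqrt{\pi T/2}$ by (8). Applying (8) also to $W_m$, we get

$$E_Q\frac1{8m+2}\le\frac{2}{\sqrt{\pi T/2}}\Big(\frac12+\frac1{8\sqrt\pi}\sum_{j\ge1}j^{-3/2}\Big)\le\frac2{\sqrt T},$$

because the series is at most $1+\int_1^\infty s^{-3/2}\,ds=3$. Taking logarithms in (9) and using $\ln(1+y)\le y$ gives the upper bound in (7). ■
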